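# Short proofs of the worst-case GMRES theorems for normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.**

For a nonsingular normal matrix with $n$ distinct eigenvalues, Liesen and Tichý determined the largest relative GMRES residual norm in step $n-1$, all initial residuals that attain it, and the associated polynomial. We obtain their entire theorem from one orthogonality test. The proof needs neither a formula for the residual of a general starting vector nor the sharpness of the standard GMRES bound. We also give a short proof of their second theorem, which compares the min-max value in step $i$ with its maximum over subsets of $i+1$ eigenvalues. Combined with the known sharpness result, the latter argument reduces their factor $\sqrt{(i+1)(n-i)}$ to $\sqrt{\min\{i+1,n-i\}}$. An appendix shows that for complex spectra this factor cannot be replaced by a constant, contrary to their conjecture.

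*Key words:* GMRES, normal matrices, worst-case convergence, min-max problem, Lagrange interpolation

*AMS subject classification:* 15A15, 41A10, 41A50, 65F10

## 1 Introduction

When GMRES [15] is applied to a normal matrix, its largest relative residual norm in a given step equals the value of a polynomial min-max problem on the spectrum [7, 10]. Liesen and Tichý [11] made this value explicit in the next-to-last step, for nonsingular matrices with distinct eigenvalues. Their main result [11, Theorem 3.1] expresses the worst-case norm, initial residuals and polynomial through the Lagrange polynomials of the spectrum. Their second result [11, Theorem 3.2] uses these expressions to estimate the min-max value in the earlier steps.

The formulas in the main result have several predecessors. Greenbaum [6] treated positive definite matrices, and the min-max value can be extracted from the work of Rivlin and Shapiro [14]. For real nodes, the extremal weights are those of Hoel and Levine [8] in the theory of optimal extrapolation; see also [2, Lemmas 3.1 and 3.2].

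The proof in [11] has two stages. First, the GMRES problem is solved for a general initial residual, using a factorization of the Krylov matrix, a pseudoinverse identity of Ipsen [9], and the inverse of a Vandermonde matrix. Second, the resulting expression is maximized by means of Cauchy's inequality and its equality case. The first stage can be shortened by another use of that equality case, as is done in [3, Section 10], but two optimization problems are still solved in succession.

Here we avoid both computations. A single explicit polynomial gives the same residual norm for every unit starting vector, so it is enough to ask for which vectors this polynomial is optimal. In the Lagrange basis, the usual orthogonality condition reads exactly as the claimed formula for the coordinates. Testing a min-max polynomial by orthogonality is also the idea of Liesen and Tichý's later proof of sharpness [12]. There the existence of a suitable vector comes from the characterization theorem of [14]. Our argument needs no existence theorem and finds all such vectors at once.

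For the second result we use the Cauchy–Binet expansion of a least squares residual. Its application to GMRES is due to Duintjer Tebbens, Meurant, Sadok and Strakoš [4]; see also [13]. We combine it with a count of minors familiar from volume sampling, cf. [1].

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 compares them with the earlier ones. The conjecture made in [11] is disproved in the Appendix. All statements refer to exact arithmetic.

## 2 Basic concepts

Let $A=Q\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)\,Q^H\in\mathbb C^{n\times n}$, where $n\ge2$, $Q$ is unitary, and the eigenvalues are *distinct and nonzero*. These are the standing assumptions of [11]. We put $L\equiv\{\lambda_1,\dots,\lambda_n\}$ and write the initial residual as $r_0=Q[\varrho_1,\dots,\varrho_n]^T$. Some of the $\varrho_j$ may vanish.

Let $\mathcal P_i$ be the space of complex polynomials of degree at most $i$, and let $\pi_i\equiv\{p\in\mathcal P_i: p(0)=1\}$. The $i$th GMRES residual $r_i$ is the unique vector of least Euclidean norm in the affine space $\{p(A)r_0:p\in\pi_i\}$. Any $p\in\pi_i$ with $p(A)r_0=r_i$ is called an $i$th GMRES polynomial for $r_0$. We write

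$$
\langle f,g\rangle\equiv (g(A)r_0)^H f(A)r_0=\sum_{j=1}^n|\varrho_j|^2f(\lambda_j)\overline{g(\lambda_j)}. \tag{2.1}
$$

A vector in an affine space is the shortest one exactly when it is orthogonal to all directions of that space. Given $q\in\pi_i$, the directions here are the vectors $h(A)r_0$ with $h=f-f(0)q$ and $f\in\mathcal P_i$. Hence $q$ is an $i$th GMRES polynomial if and only if

$$
\langle f,q\rangle=f(0)\,\langle q,q\rangle\qquad\text{for all } f\in\mathcal P_i. \tag{2.2}
$$

Finally, the Lagrange polynomials

$$
l_j(\lambda)\equiv\prod_{k\ne j}\frac{\lambda_k-\lambda}{\lambda_k-\lambda_j},\qquad j=1,\dots,n,
$$

form a basis of $\mathcal P_{n-1}$. They satisfy $l_j(\lambda_k)=\delta_{jk}$ and $l_j(0)\neq0$.

## 3 Worst-case residual norm

The worst-case residual norm in step $i$ is the maximum of $\|r_i\|$ over all $r_0\in\mathbb C^n$ with $\|r_0\|=1$. For a nonempty finite set $S\subset\mathbb C$ we define the min-max value

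$$
M_i^S\equiv\min_{p\in\pi_i}\max_{\lambda\in S}|p(\lambda)|.
$$

### 3.1 Worst case in step $n-1$

The following statement contains every assertion of [11, Theorem 3.1].

**Theorem 3.1.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular and normal with $n$ distinct eigenvalues, and put*

$$
\mu\equiv\Big(\sum_{j=1}^n|l_j(0)|\Big)^{-1},\qquad
q(\lambda)\equiv\mu\sum_{j=1}^n\frac{\overline{l_j(0)}}{|l_j(0)|}\,l_j(\lambda). \tag{3.1}
$$

*The worst-case residual norm in step $n-1$ is $\mu$. A unit vector $r_0$ attains it if and only if*

$$
|\varrho_j|^2=\mu\,|l_j(0)|,\qquad j=1,\dots,n. \tag{3.2}
$$

*For each such $r_0$, the polynomial $q$ is the unique $(n-1)$st GMRES polynomial. Furthermore,*

$$
|q(\lambda_j)|=\mu=M_{n-1}^L,\qquad j=1,\dots,n. \tag{3.3}
$$

**Proof.** By (3.1), $q(0)=1$ and $|q(\lambda_j)|=\mu$ for all $j$. Thus every unit vector $r_0$ satisfies

$$
\|r_{n-1}\|\le\|q(A)r_0\|=\mu,
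$$

with equality if and only if $q$ is a GMRES polynomial for $r_0$. Testing (2.2) on the basis $f=l_1,\dots,l_n$, we see that this happens if and only if

$$
|\varrho_j|^2\,\mu\,\frac{l_j(0)}{|l_j(0)|}=l_j(0)\,\mu^2,\qquad j=1,\dots,n,
$$

which is (3.2). The right hand sides of (3.2) sum to one, so such unit vectors exist.

Fix one of them. Since no $\varrho_j$ vanishes, $p(A)r_0=q(A)r_0$ forces $p=q$ at all $n$ eigenvalues, which proves uniqueness. Finally, every $p\in\pi_{n-1}$ satisfies $\max_j|p(\lambda_j)|\ge\|p(A)r_0\|\ge\mu$, with equality for $p=q$. Hence $M_{n-1}^L=\mu$. $\square$

### 3.2 Worst case in a general step $i$

Let $S$ consist of $i+1$ distinct nonzero points, with Lagrange polynomials $l_k^S$. Theorem 3.1, applied to a diagonal matrix with spectrum $S$, gives

$$
M_i^S=\Big(\sum_{k=1}^{i+1}|l_k^S(0)|\Big)^{-1}. \tag{3.4}
$$

Since $M_i^S\le M_i^L$ for $S\subseteq L$, the number

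$$
B_i^L\equiv\max_{S\subseteq L,\ |S|=i+1}M_i^S
$$

is an explicit lower bound on $M_i^L$. The reverse estimate is [11, Theorem 3.2].

**Theorem 3.2.** *If $L$ consists of $n$ distinct complex numbers and $1\le i\le n-1$, then*

$$
M_i^L\le\sqrt{(i+1)(n-i)}\;B_i^L. \tag{3.5}
$$

**Proof.** If $0\in L$, then $M_i^L=B_i^L=1$, so assume $0\notin L$. Let $e=[1,\dots,1]^T$, let $W$ be the $n\times i$ matrix with rows $[\lambda_j,\dots,\lambda_j^i]$, and let $V=[e,W]$. Both matrices have full column rank. Below, $S$ and $T$ range over the subsets of $L$ with $i+1$ and $i$ elements, respectively, and a subscript selects the corresponding rows.

The numbers $l_k^S(0)$ solve the system $V_S^Tc=[1,0,\dots,0]^T$. By Cramer's rule, their moduli are $|\det W_T|/|\det V_S|$ with $T\subset S$. Therefore (3.4) says that

$$
|\det V_S|=M_i^S\sum_{T\subset S}|\det W_T|. \tag{3.6}
$$

We square this identity, apply Cauchy's inequality to its $i+1$ terms, and sum over $S$. Each $T$ lies in $n-i$ sets $S$, so

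$$
\sum_S|\det V_S|^2\le(i+1)(n-i)\,(B_i^L)^2\sum_T|\det W_T|^2.
$$

On the other hand, the maximum norm is at most the Euclidean norm. Gram's formula for the distance to a subspace and the Cauchy–Binet formula therefore give

$$
(M_i^L)^2\le\min_{y\in\mathbb C^i}\|e+Wy\|^2
=\frac{\det V^HV}{\det W^HW}
=\frac{\sum_S|\det V_S|^2}{\sum_T|\det W_T|^2}. \tag{3.7}
$$

Together these estimates prove (3.5). $\square$

This completes the proofs of the two theorems. The next result is a supplement, and it is the only place where we use the sharpness theorem [7, 10], see also [12, Theorem 1.1]: *for a nonsingular normal matrix with spectrum $L$ and each step $i$, some unit vector $r_0$ gives $\|r_i\|=M_i^L$.*

**Proposition 3.3.** *Under the assumptions of Theorem 3.2,*

$$
M_i^L\le\sqrt{\min\{i+1,\,n-i\}}\;B_i^L. \tag{3.8}
$$

**Proof.** Again assume $0\notin L$. Choose a unit vector $r_0$ with $\|r_i\|=M_i^L$. This value is positive, so at least $i+1$ of the $\varrho_j$ are nonzero. Put $D=\mathrm{diag}(\varrho_1,\dots,\varrho_n)$ and $a_T=|\det(DW)_T|$. The equalities in (3.7), applied to $DV$ and $DW$ and combined with (3.6), yield

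$$
(M_i^L)^2\sum_Ta_T^2=\sum_S|\det(DV)_S|^2
\le(B_i^L)^2\sum_S\Big(\sum_{\lambda_j\in S}|\varrho_j|\,a_{S\setminus\{\lambda_j\}}\Big)^2 .
$$

By Cauchy's inequality and $\|r_0\|=1$, the squared inner sum is bounded by each of

$$
\sum_{\lambda_j\in S}a_{S\setminus\{\lambda_j\}}^2
\qquad\text{and}\qquad
(i+1)\sum_{\lambda_j\in S}|\varrho_j|^2a_{S\setminus\{\lambda_j\}}^2 .
$$

Summed over $S$, the first gives $(n-i)\sum_Ta_T^2$ and the second gives at most $(i+1)\sum_Ta_T^2$. Division by $\sum_Ta_T^2>0$ proves (3.8). $\square$

## 4 Concluding discussion

*1. The next-to-last step.* The proof of Theorem 3.1 uses only the Lagrange basis and orthogonal projection in $\mathbb C^n$. The norm, the extremal vectors and the polynomial all come from one application of (2.2), and vanishing coordinates need no separate treatment. The Krylov factorization, the pseudoinverse, the inverse Vandermonde matrix and Cauchy's inequality play no role. In particular, the proof bypasses the formulas of [11, Theorem 2.1] for a general initial residual, which remain useful outside the worst case.

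*2. The general step.* The proof of (3.5) in [11] starts from the sharpness theorem, passes to Ipsen's residual identity, and imports an estimate for a submatrix of maximal determinant from [9]. Our proof replaces these three ingredients by textbook determinant identities. It also explains the factor: each $S$ contains $i+1$ sets $T$, and each $T$ lies in $n-i$ sets $S$.

*3. The best factor.* It was conjectured in [11, (3.16)] that $M_i^L/B_i^L$ is bounded by an absolute constant, with $4/\pi$ as the proposed value. The Appendix shows that no constant suffices. For $n=3^d$ and $i=(n-1)/2$, the supremum of this ratio lies between $n^{\log_32-1/2}\approx n^{0.13}$ and $\sqrt{(n+1)/2}$. We do not determine its exact order of growth.

## Appendix

Nothing in Section 3 depends on the following result.

**Proposition A.1.** *Let $d\ge1$, $n=3^d$ and $i=(n-1)/2$. Then*

$$
\sup_L\frac{M_i^L}{B_i^L}\ge\Big(\frac2{\sqrt3}\Big)^d,
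$$

*where $L$ ranges over the sets of $n$ distinct nonzero complex numbers. In particular, for $n=9$ and $i=4$ the supremum is at least $4/3>4/\pi$.*

**Proof.** We first treat the analogous problem for monic polynomials. For any $i\ge0$ and any finite $X\subset\mathbb C$ with $|X|\ge i+1$, let $t_i(X)>0$ be the least value of $\max_X|P|$ over monic $P$ of degree $i$. Put

$$
\sigma(S)\equiv\sum_{x\in S}\ \prod_{y\in S\setminus\{x\}}\frac1{|x-y|},\qquad
s_i(X)\equiv\min_{S\subseteq X,\ |S|=i+1}\sigma(S),\qquad
\gamma_i(X)\equiv t_i(X)s_i(X).
$$

*Tripling the set.* Fix $X$ and $i$. For small $\delta>0$, the set $Y=\{z: z^3\in1+3\delta X\}$ consists of $3|X|$ points

$$
\zeta\,(1+\delta x+O(\delta^2)),\qquad \zeta^3=1,\quad x\in X,
$$

which form three clusters. We use the standard averaging argument for polynomial preimages, cf. [5]. If $P$ is monic of degree $3i+1$, then

$$
\frac13\sum_{\zeta^3=1}\zeta^{-1}P(\zeta z)=z\,\widetilde P(z^3)
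$$

with $\widetilde P$ monic of degree $i$. Since $Y$ is invariant under multiplication by each $\zeta$, it follows that

$$
t_{3i+1}(Y)\ge\min_{z\in Y}|z|\cdot t_i(1+3\delta X)=(1+O(\delta))\,(3\delta)^i\,t_i(X). \tag{A.1}
$$

A subset $S\subseteq Y$ with $3i+2$ points is specified by three subsets $X_\zeta\subseteq X$, one for each cluster. Up to factors $1+O(\delta)$, distances within a cluster are $\delta|x-y|$ and distances between clusters are $\sqrt3$. A cluster with $k=|X_\zeta|\ge1$ selected points thus contributes

$$
(1+O(\delta))\;\delta^{1-k}\,3^{-(3i+2-k)/2}\,\sigma(X_\zeta)
$$

to $\sigma(S)$. If some cluster has $k\ge i+2$, then $(3\delta)^i\sigma(S)\to\infty$ as $\delta\to0$. Otherwise the three sizes are $i+1$, $i+1$ and $i$, and the two larger clusters give

$$
(3\delta)^i\sigma(S)\ge(1+O(\delta))\,\frac2{\sqrt3}\,s_i(X).
$$

There are only finitely many choices of the sets $X_\zeta$. With (A.1) we conclude that

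$$
\liminf_{\delta\to0}\gamma_{3i+1}(Y)\ge\frac2{\sqrt3}\,\gamma_i(X). \tag{A.2}
$$

Start from $\gamma_0(\{0\})=1$ and apply (A.2) $d$ times. For every $\varepsilon>0$ this produces a set $X$ of $n=3^d$ points with $\gamma_i(X)>(2/\sqrt3)^d-\varepsilon$, where $i=(n-1)/2$.

*Translating the set.* Fix this $X$, and let $L=X+R$ with $R\to+\infty$. By (3.4), $R^iM_i^{S+R}\to1/\sigma(S)$ for each $S\subseteq X$ with $i+1$ elements. Hence $R^iB_i^L\to1/s_i(X)$.

Let $p\in\pi_i$ attain $M_i^L$, and put $P(x)=p(x+R)$, so that $|P|\le M_i^L$ on $X$. The coefficient of $x^i$ in $P$ has modulus at most $M_i^L/t_i(X)$. Interpolation at $i+1$ fixed points of $X$ bounds the other coefficients by $KM_i^L$, with $K$ independent of $R$. Therefore

$$
1=|P(-R)|\le M_i^L\Big(\frac{R^i}{t_i(X)}+O(R^{i-1})\Big).
$$

It follows that $\liminf_{R\to\infty}M_i^L/B_i^L\ge\gamma_i(X)$. Since $\varepsilon$ was arbitrary, the proposition is proved. $\square$

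## References

1. H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1464–1499.
2. L. Bos, N. Levenberg, and J. Ortega-Cerdà, *Optimal polynomial prediction measures and extremal polynomial growth*, arXiv:1912.12462.
3. M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.
4. J. Duintjer Tebbens, G. Meurant, H. Sadok, and Z. Strakoš, *On investigating GMRES convergence using unitary matrices*, Linear Algebra Appl., 450 (2014), pp. 83–107.
5. B. Fischer and F. Peherstorfer, *Chebyshev approximation via polynomial mappings and the convergence behaviour of Krylov subspace methods*, Electron. Trans. Numer. Anal., 12 (2001), pp. 205–215.
6. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.
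7. A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.
8. P. G. Hoel and A. Levine, *Optimal spacing and weighting in polynomial prediction*, Ann. Math. Statist., 35 (1964), pp. 1553–1560.
9. I. Ipsen, *Expressions and bounds for the GMRES residual*, BIT, 40 (2000), pp. 524–535.
10. W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.
11. J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98. Numbering follows the preprint of September 9, 2003.
12. J. Liesen and P. Tichý, *Max-min and min-max approximation problems for normal matrices revisited*, Electron. Trans. Numer. Anal., 41 (2014), pp. 159–166; arXiv:1310.5880.
13. G. Meurant and J. Duintjer Tebbens, *The role eigenvalues play in forming GMRES residual norms with non-normal matrices*, Numer. Algorithms, 68 (2015), pp. 143–165.
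14. T. J. Rivlin and H. S. Shapiro, *A unified approach to certain problems of approximation and minimization*, J. Soc. Indust. Appl. Math., 9 (1961), pp. 670–699.
15. Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.
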